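# EVERY DIMENSION HAS ITS OWN CEILING: WHAT A SMALL LABEL SPACE MUST PAY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Averaged over all ways of attaching $n$ labels to $n$ points, no label geometry beats the regular simplex at a fixed softmax temperature. That theorem does not say how far short a geometry of dimension $d<n-1$ must fall, and it does not cover a temperature refit for each labelling. We address both questions. On every task with scores of full rank, the least shortfall in dimension $d\ge2$ has order $1/d-1/(n-1)$, with explicit dependence on the task. For $1\ll d\ll n$, under a sign condition on the third moment of the scores, we bracket the leading constant, and identify it when one explicit correction vanishes. A five-class example shows that refitting can lift a pentagon above the simplex. For a well-conditioned task whose forecasts are spread over many classes, no geometry of moderate radii can do this, and the same leading constant applies.

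## 1 INTRODUCTION

**The known ceiling ignores the dimension.** Regress texts onto $n$ label points in $\mathbb R^d$ and decode by a softmax over squared distances. Anonymous (2026) averages the resulting information gain over all relabellings of the points, and calls its shortfall from the simplex the *rent*. Theorem 1 of that paper says that at fixed temperature the rent is non-negative and vanishes only at the simplex. The numerical lower bound is zero for every $d$, although the simplex needs $n-1$ dimensions. The paper's second-order expansion requires closeness to the simplex, which a small rank rules out.

**The known ceiling also freezes the temperature.** The measurements of that paper refit the temperature for every geometry. Concavity is then lost, and the sign of the rent is checked on data without a proof.

**Contributions.** Earlier results below dimension $n-1$ treat unit vectors with free features (Lu & Steinerberger, 2022; Jiang et al., 2024; Alcala et al., 2026) or bound classification risk from above (Zhang & Scott, 2025). Liu et al. (2025) predict a $1/d$ law by a Taylor approximation. Appendix B compares these works with ours. We allow arbitrary scores and unequal radii, and prove three results.

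1. **A ceiling for each dimension (Theorem 1).** It contains the earlier ceiling and its equality case, is strictly lower for every $d<n-1$, and has the right order in $d$.
2. **The leading constant (Theorem 2).** The lower bound ranges over all geometries of rank at most $d$, however far from the simplex.
3. **The refit temperature (Theorem 3).** The ceiling is false in general under refitting. We give conditions under which both it and the leading constant survive.

**Scope.** The paper is theoretical. Theorem 1 holds for every $n\ge4$. Theorems 2 and 3 need many classes, and their constants are not optimised.

## 2 The measure: rent, deviation, stiffness

**A task is a list of score vectors.** Held-out text $t$ has a label $y_t$ and a score vector $g_t\in\mathbb R^n$ whose entries sum to one and may be negative. The average $\mathbb E_t$ gives every text positive weight and every class total weight $1/n$. Norms are Euclidean or Frobenius, and $\Gamma=\max(1,\max_t\|g_t\|)$.

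**A geometry is a centred Gram matrix.** For $1\le d\le n-1$ let

$$\mathcal K_d=\{A\succeq0:\ A\mathbf 1=0,\ \operatorname{tr}A=n-1,\ \operatorname{rank}A\le d\},\qquad \Delta_d=\frac1d-\frac1{n-1}.$$

Write $\mathcal K=\mathcal K_{n-1}$. The simplex is $C=I-\mathbf 1\mathbf 1^\top/n$, and the $A_{ii}$ are the squared radii. At inverse temperature $\beta$, label $\ell$ receives probability proportional to

$$\exp\big(-\tfrac\beta2(g_t-e_\ell)^\top A(g_t-e_\ell)\big).$$

The information gain $\mathrm{IG}_\beta(A)$ is $\ln n$ minus the mean negative log-probability of $y_t$. This is the measure of Anonymous (2026), with $K=ndA/(n-1)$ and $\tau=2nd/((n-1)\beta)$. We work in nats; division by $\ln2$ gives bits.

**Each temperature convention has a rent.** Let $\pi$ be a uniform permutation and $(A_\pi)_{\ell k}=A_{\pi(\ell)\pi(k)}$. Fix $b>0$ and set

$$R(A)=\mathrm{IG}_b(C)-\mathbb E_\pi\mathrm{IG}_b(A_\pi),\qquad R^*(A)=\sup_{\beta>0}\mathrm{IG}_\beta(C)-\mathbb E_\pi\sup_{\beta>0}\mathrm{IG}_\beta(A_\pi).$$

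The arrangement gain over a reference level $M_0$ is $\mathrm{IG}_b(C)-M_0-R(A)$. Finding its ceiling in dimension $d$ therefore means finding $R_d=\min_{\mathcal K_d}R$.

**The rent is the mean cost of a logit perturbation.** The simplex forecasts $p_t=\operatorname{softmax}(bg_t)$. Put

$$\Theta=A-C,\qquad \xi_t=\Theta_\pi g_t-\tfrac12\operatorname{diag}\Theta_\pi,\qquad \Lambda(p,f)=\ln\sum_\ell p_\ell e^{f_\ell}-p\cdot f.$$

Up to a common shift, the logits of $A_\pi$ are $\beta(g_t+\xi_t)$. The diagonal and the off-diagonal entries of $\Theta$ each sum to zero, so $\mathbb E_\pi\Theta_\pi=0$. Hence

$$R(A)=\mathbb E_\pi\mathbb E_t\,\Lambda(p_t,b\xi_t).\tag{1}$$

In particular, $R$ is convex and invariant under relabelling.

**The stiffness quantifies the earlier rank hypothesis.** Let $W$ be the space of symmetric $\Theta$ with $\Theta\mathbf 1=0$ and $\operatorname{tr}\Theta=0$. Define the mean square entry $F$, the *deviation* $D$ and the *stiffness* $\kappa$ by

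$$F=\frac{\|\Theta\|^2}{n^2},\qquad D=F+\frac{\|\operatorname{diag}\Theta\|^2}{n},\qquad \kappa=\min_{\Theta\in W\setminus\{0\}}\frac{\mathbb E_\pi\mathbb E_t\operatorname{Var}_{p_t}(\xi_t)}{D}.$$

If the scores span $\mathbb R^n$, then $\kappa>0$, as in Lemma 5 of Anonymous (2026). Indeed, zero variance makes each $\Theta(g_t-g_{t'})$ both parallel and orthogonal to $\mathbf 1$. These differences span $\mathbf 1^\perp$, so $\Theta=0$.

## 3 Theory: the order, the constant, and the refit

**Each dimension has a least rent.** Below, $c_0,c_1,c_2$ are positive absolute constants and $\vartheta=\min\big(1,c_1\sqrt{(\ln n)/d}\big)$.

**Theorem 1 (the ceiling in dimension $d$).** *For every task, every $b>0$ and every $A\in\mathcal K_d$,*

$$\textit{arrangement gain}(A)\ \le\ \mathrm{IG}_b(C)-M_0-\frac{c_0\kappa b^2}{1+b\Gamma}\,\Delta_d.$$

*If $\kappa>0$, then $R(A)=0$ only at $A=C$. For $d\ge2$, some $A\in\mathcal K_d$ with equal radii satisfies*

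$$R(A)\le3b^2\Gamma^2e^{2b\Gamma\vartheta}\Delta_d.$$

Thus $R_d$ has order $\Delta_d$ for $2\le d\le n-1$, with constants depending only on $b$, $\Gamma$ and $\kappa$. The proof averages the largest radii among themselves. This cannot raise the rent, and it bounds all entries, after which a quadratic lower bound holds globally.

**The unlikely labels set the constant.** Fix $\theta\in(0,1]$. Call label $\ell$ *light* for text $t$ if $p_{t\ell}\le\theta$, and *heavy* otherwise. Let $m_t$ be the total probability of the light labels, and define

$$\sigma_2=\mathbb E_t\,m_t\sum_kg_{tk}^2,\qquad \sigma_3=\mathbb E_t\,m_t\sum_kg_{tk}^3,\qquad \sigma_{\rm h}=\mathbb E_t\sum_{\ell\text{ heavy}}p_{t\ell}(1-p_{t\ell})\sum_{k\ne\ell}g_{tk}^2.$$

Assume $\kappa>0$, and let $H$ be any number with

$$H\ge\max(4,\ \ln n,\ b,\ 1/b,\ \Gamma,\ 1/\kappa).$$

The stiffness can be checked through the following bound (Lemma 12):

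$$\kappa\ge\frac{\sigma_2}{4\Gamma^2}-O\big(\Gamma^2(\sqrt\theta+1/n)\big).\tag{2}$$

**Theorem 2 (the leading constant).** *Suppose $\sigma_3\ge0$ and $\zeta:=1/d+d/n+\theta\le H^{-c_2}$. Then*

$$\frac{b^2\sigma_2}2-\zeta^{1/40}\ \le\ d\,R_d\ \le\ \frac{b^2\sigma_2}2+b^2\sigma_{\rm h}+\zeta^{1/40}.\tag{3}$$

The sign condition holds whenever the scores are probability vectors. The correction $\sigma_{\rm h}$ is small when each forecast is diffuse, or nearly certain, or has one heavy label carrying almost all of $\|g_t\|^2$. If $\zeta\to0$, $\sigma_{\rm h}=o(\sigma_2)$ and $b^2\sigma_2$ stays away from zero, then

$$R_d\sim\frac{b^2\sigma_2}{2d}.$$

Every geometry in this range lies at relative distance at least $\sqrt{(n-1)/d-1}$ from the simplex, and this distance diverges. In place of an expansion, the proof uses a cubic lower bound on the exponential. The rank controls the quadratic term, and positive semidefiniteness gives the cubic term a sign.

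**Refitting cannot recover the rent when forecasts are spread out.** Let $\bar p=\mathbb E_tp_t$ and $\nu=\mathbb E_t\operatorname{Var}_{p_t}(g_t)$. The number $\nu$ is the curvature of the simplex's loss in $\beta$ at $b$.

**Theorem 3 (the ceiling under refitting).** *Let $b$ maximise $\beta\mapsto\mathrm{IG}_\beta(C)$. Suppose $\nu\ge1/H$ and $\|\bar p\|^2\le H^{-c_2}$.*

*(a) Every $A\in\mathcal K_d$ with $\max_iA_{ii}\le H$ satisfies*

$$R^*(A)\ge H^{-c_2}D(A)\ge\tfrac12H^{-c_2}\Delta_d.$$

*So no such geometry beats the simplex, and only the simplex ties with it.*

*(b) Let $R_d^*$ be the infimum of $R^*$ over these geometries. If $\sigma_3\ge0$ and $\zeta:=1/d+d/n+\theta+\|\bar p\|^2\le H^{-c_2}$, then (3) holds for $R_d^*$.*

Only the mean forecast has to be spread out; individual forecasts may be confident. When $\|\bar p\|^2=O(1/n)$, part (a) allows $H$, and hence the squared radii, to be a small power of $n$.

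The supremum inside $R^*$ dominates every rule for choosing the candidate's temperature, including a fit on training data. The comparator is the simplex at its best held-out temperature. If the simplex is read at another temperature, its own calibration loss must be subtracted from the lower bounds.

## 4 Results: one task worked out, and three limits of the theory

**Under symmetric errors the rent is $\varepsilon\ln^2n/(2d)$.** Fix $\varepsilon\in(0,1)$ and $\lambda\in(0,1]$. Let $g=\lambda e_{\hat y}+(1-\lambda)\mathbf 1/n$, where $\hat y=y$ with probability $1-\varepsilon$ and is otherwise a uniform wrong label. The best temperature gives $\hat y$ probability $1-\varepsilon$, so $b\lambda=\ln((n-1)(1-\varepsilon)/\varepsilon)$.

Take $\theta=1/(n-1)$ and $n$ large. Then $\Gamma=1$, $\sigma_2=\varepsilon\lambda^2+O(1/n)$, $\sigma_3\ge0$ and $\sigma_{\rm h}\le1/n$. Also $\nu=\lambda^2\varepsilon(1-\varepsilon)$ and $\bar p=\mathbf 1/n$. By (2) we may take $H$ of order $\ln n$. For $(\ln n)^{c_2+1}\le d\le n/(\ln n)^{c_2+1}$, both $dR_d$ and $dR_d^*$ equal

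$$\frac\varepsilon2\ln^2\frac{(n-1)(1-\varepsilon)}{\varepsilon}+o(1).$$

**The factor $1+b\Gamma$ and the restriction $d\ll n$ are needed.** In the same task take $\lambda=1$, $n$ even, and the cross-polytope in dimension $d=n/2$. With $a=(n-1)/n$, its rent is

$$\ln\frac{e^{ab}+n-2+e^{-ab}}{e^{ab}+(n-1)e^{-b/n}}\le\frac bn,$$

because the denominator is at least $n$ and the numerator exceeds it by at most $b$. Here $b\to\infty$ and $\Delta_d\sim1/n$. So the lower bound on the rent in Theorem 1 is attained up to a factor depending only on $\varepsilon$, and the rent is $o(b^2\sigma_2/d)$.

**The sign condition is needed.** Let $g=2\mathbf 1/n-e_j$ with $j$ uniform, fix $b$, and let $n=(d+1)^2\to\infty$. All labels are light at $\theta=1/(n-1)$. Thus $\sigma_2=1$, $\sigma_3\to-1$, and $H$ of order $\ln n$ is allowed. Repeat each vertex of a regular $d$-simplex $d+1$ times. The rent is $\phi(d)-\phi(n-1)$, where

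$$\phi(x)=\ln\frac{e^{-ab}+xe^{ab/x}}{x+1}.$$

Hence $dR\to e^{-b}-1+b$, which is strictly less than $b^2/2$.

**Under refitting, a pentagon can beat the simplex.** Take $n=5$ and one text per class. Class 1 has score $(e_2+e_3)/2$, and each class $y\ge2$ has score $0.1e_y+0.18\cdot\mathbf 1$. These probability vectors span $\mathbb R^5$. For the simplex,

$$\mathrm{IG}_\beta(C)=\frac45\Big(\frac\beta{10}-\ln\frac{e^{\beta/10}+4}5\Big)-\frac15\ln\frac{2e^{\beta/2}+3}5\le0.064\beta-\frac15\max\Big(\frac\beta5,\ \frac\beta2-\ln\frac52\Big)<0.074.$$

The derivative at zero is positive and the function tends to $-\infty$, so a best $b\in(0,\infty)$ exists.

The regular pentagon classifies classes 2 to 5 correctly under every relabelling. It also classifies class 1 correctly when 2 and 3 are the two neighbours of 1, an event of probability $1/6$. On that event, $\beta\to\infty$ gives $\ln5$. Off it, $\beta\to0$ gives zero. The refit mean is therefore at least $(\ln5)/6>0.268$, and $R^*<0$.

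## 5 Conclusion

A geometry of dimension $d$ falls below the simplex by at least a multiple of $1/d-1/(n-1)$, and this order is attained. Under the conditions of Theorems 2 and 3, and when $\sigma_{\rm h}$ is negligible, the least rent is asymptotically $b^2\sigma_2/(2d)$ whether or not the temperature is refit.

We have not determined the constant when $\sigma_3<0$, when $\sigma_{\rm h}$ is comparable to $\sigma_2$, or when $d$ is bounded or proportional to $n$. We do not know whether Theorem 3 needs its bound on the radii.

## A PROOFS, IN THE ORDER OF THE BODY

### A.1 Notation, and three tools

Constants in $O(\cdot)$ are absolute. Both $X\lesssim Y$ and $X=O^*(Y)$ mean $|X|\le H^cY$ for an absolute $c$. Since $H\ge4$, this absorbs absolute factors. The exponent $c_2$ is chosen last, large compared with all such $c$. We drop the index $t$ when one text is fixed.

For $0<\eta\le1$, define the *capped rent*

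$$T(\beta,\eta)=\mathbb E_\pi\mathbb E_t\min\big(\Lambda(p_t,\beta\xi_t),\eta\big),$$

where $p_t$ is still taken at $b$. By (1), $R\ge T(b,\eta)$.

For $A\in\mathcal K$ we have $\|\Theta\|^2=\|A\|^2-(n-1)$. If $A\in\mathcal K_d$, Cauchy–Schwarz on the eigenvalues gives Welch's bound in the form

$$F\ge(1-1/n)^2\Delta_d.\tag{4}$$

**Lemma 4 (the function $\Lambda$).** *Let $p,r$ be probability vectors and $\psi(x)=e^x-1-x$.*

*(a) $\Lambda(p,\lambda f)/\lambda$ is non-negative and non-decreasing in $\lambda>0$.*

*(b) If $p\ge mr$ entrywise with $m\ge0$, then $\Lambda(p,f)\ge m\Lambda(r,f)$ and $\operatorname{Var}_p f\ge m\operatorname{Var}_rf$.*

*(c) $\Lambda(p,f)=\ln(1+\mathbb E_p\psi(f-p\cdot f))$, and $\psi(x)\ge\max(0,x^2/2+x^3/6)$.*

*(d) If $0\le z\le\mathbb E_p\psi(f-p\cdot f)$, then $\min(\Lambda(p,f),\eta)\ge z-z^2/\eta$.*

*Proof.* $\Lambda$ is non-negative, convex in $f$ and zero at $f=0$, which gives (a). Both $\Lambda$ and the variance are non-negative and concave in $p$, which gives (b). Part (c) is a substitution together with Taylor's theorem. For (d), use $\ln(1+z)\ge z-z^2/2$ and $z-z^2/\eta\le\eta/4$. □

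**Lemma 5 (permutation moments).** *Let $a,x,x'\in\mathbb R^M$ each sum to zero, with $M\ge2$. For a uniform permutation $\pi$ of $M$ items, put $S=\sum a_hx_{\pi(h)}$ and $S'=\sum a_hx'_{\pi(h)}$. Then $\mathbb ES=0$,*

$$\mathbb ES^2=\frac{\|a\|^2\|x\|^2}{M-1},\qquad \mathbb ES^3=\frac{M\sum a_h^3\sum x_h^3}{(M-1)(M-2)}\quad(M\ge3),$$

$$\mathbb ES^2S'^2=O(\|a\|^4)\Big(\frac1M\sum x_h^2x_h'^2+\frac{\|x\|^2\|x'\|^2}{M^2}\Big).$$

*Proof.* The computation is classical (Pitman, 1937). Expand the product and group index tuples by their pattern of equalities. A pattern with $q\le M$ blocks contributes a sum over distinct indices for $a$, times the corresponding sum for $x,x'$, divided by $M(M-1)\cdots(M-q+1)$. By inclusion–exclusion, each such sum is a bounded integer combination of products of unrestricted sums. Products with a factor of degree one vanish.

In degree two, the resulting coefficient is $\frac1M+\frac1{M(M-1)}$. In degree three, it is $\frac1M+\frac3{M(M-1)}+\frac4{M(M-1)(M-2)}$. These are the stated values.

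In degree four, every sum for $a$ is $O(\|a\|^4)$. For $x,x'$, only $\sum x_h^2x_h'^2$, $\langle x,x'\rangle^2$ and $\|x\|^2\|x'\|^2$ survive, and the last bounds the other two. The pattern with $q=1$ gives the first term of the claim. All other patterns have denominator at least $M^2/2$. □

**Conditioning turns each logit into such a sum.** Write $F_i=\frac1n\sum_j\Theta_{ij}^2$, so that the $F_i$ average to $F$. Given $\pi(\ell)=i$,

$$\xi_\ell=\alpha_\ell\Theta_{ii}+S,\qquad \alpha_\ell=g_\ell-\frac12-\frac{1-g_\ell}{n-1}.\tag{5}$$

Here $S$ is as in Lemma 5, with $M=n-1$ and

$$a_h=g_h-\frac{1-g_\ell}{n-1}\quad(h\ne\ell),\qquad x_j=\Theta_{ij}+\frac{\Theta_{ii}}{n-1}=A_{ij}+\frac{A_{ii}}{n-1}\quad(j\ne i).$$

Given $\pi(\ell)=i$ and $\pi(k)=j$ with $k\ne\ell$,

$$\xi_\ell=(g_\ell-\tfrac12)\Theta_{ii}+g_k\Theta_{ij}-\frac{(1-g_\ell-g_k)(\Theta_{ii}+\Theta_{ij})}{n-2}+S_\ell,\tag{6}$$

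and symmetrically for $\xi_k$. The pair $S_\ell,S_k$ is as in Lemma 5 with $M=n-2$. The vector $a$ is $g$ with coordinates $\ell,k$ deleted, then centred. The vectors $x,x'$ are rows $i,j$ of $\Theta$ with coordinates $i,j$ deleted, then centred.

**Linear statistics are controlled by the deviation.** We use the decomposition $W=\mathrm{std}\oplus\mathrm{par}$ recalled in Anonymous (2026, Appendix B.5). The blocks are orthogonal, absolutely irreducible and non-isomorphic under relabelling, of dimensions $n-1$ and $n(n-3)/2$. Moreover $\|\Theta_{\rm std}\|^2=\frac n{n-2}\|\operatorname{diag}\Theta\|^2$. For any matrix $N$, Schur orthogonality gives

$$\mathbb E_\pi\langle N,\Theta_\pi\rangle^2=\frac{\|N_{\rm std}\|^2\|\Theta_{\rm std}\|^2}{n-1}+\frac{2\|N_{\rm par}\|^2\|\Theta_{\rm par}\|^2}{n(n-3)}\le8\|N\|^2D.\tag{7}$$

**Lemma 6 (linear statistics).** *Let the vectors $h_t$ not depend on $\pi$, and let $\mathbb E_t|h_{t\ell}|\le w_\ell$. Then*

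$$\mathbb E_\pi(\mathbb E_t\,h_t\cdot\xi_t)^2\le18\Gamma^2\|w\|^2D.$$

*The same holds with a single text in place of $\mathbb E_t$.*

*Proof.* Apply (7) to $N=\mathbb E_t[h_tg_t^\top-\frac12\operatorname{diag}(h_t)]$. Row $\ell$ of $N$ has norm at most $\frac32\Gamma w_\ell$. □

### A.2 Averaging the largest radii makes a quadratic bound global

Theorem 1 needs a bound for moderate radii, a reduction to that case, and a construction.

**Lemma 7 (moderate radii).** *There is an absolute $c>0$ such that, for $\rho\ge1$ and $A\in\mathcal K$ with $\max_iA_{ii}\le\rho$,*

$$T(\beta,\eta)\ge c\kappa D\min\Big(\beta^2,\frac\eta{\Gamma^2\rho^2}\Big),\qquad R(A)\ge\frac{c\kappa b^2D}{1+b\Gamma\rho}.$$

*Proof.* All entries of $\Theta$ are $O(\rho)$. By (6), given $\pi(\ell)$ and $\pi(k)$, we can write $\xi_\ell-\xi_k=\mu+S$ with $\mu=O(\Gamma\rho)$ constant and $S$ centred. Lemma 5 gives $\mathbb ES^4=O(\Gamma^2\rho^2)\mathbb ES^2$. Hence

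$$\mathbb E_\pi(\xi_\ell-\xi_k)^4=O(\Gamma^2\rho^2)\,\mathbb E_\pi(\xi_\ell-\xi_k)^2.$$

Let $V_2,V_4$ be the second and fourth central moments of $\xi$ under $p$. We have $V_2=\frac12\sum p_\ell p_k(\xi_\ell-\xi_k)^2$ and, by Jensen, $V_4\le\sum p_\ell p_k(\xi_\ell-\xi_k)^4$. So $\mathbb E_\pi V_4=O(\Gamma^2\rho^2)\mathbb E_\pi V_2$.

Lemma 4(c) implies $\psi(x)\ge x^2/4-x^4/36$. Apply Lemma 4(d) with $z=(\lambda^2V_2/4-\lambda^4V_4/36)_+$. Since $z^2\le\lambda^4V_4/16$,

$$\min(\Lambda(p,\lambda\xi),\eta)\ge\lambda^2V_2/4-\lambda^4V_4/\eta.$$

Thus $T(\lambda,\eta)\ge\lambda^2\kappa D/8$ whenever $\lambda\le c'\sqrt\eta/(\Gamma\rho)$, for a small absolute $c'$. Monotonicity of $T$ in its first argument gives the first claim. For the second, take $\lambda=\min(b,c'/(\Gamma\rho))$ and use $R\ge(b/\lambda)T(\lambda,1)$, from Lemma 4(a). □

**Lemma 8 (averaging the largest radii).** *For $A\in\mathcal K_d$ there is $A'\in\mathcal K$ with $\max_iA'_{ii}\le4$, $R(A')\le R(A)$, and*

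$$F(A')\ge(1-1/n)^2\Delta_d-8D(A')/d.\tag{8}$$

*If $D(A')=0$, then $A=C$.*

*Proof.* If all $A_{ii}<4$, take $A'=A$ and use (4). Otherwise let $q\ge2$ be the least integer for which the $q$ largest diagonal entries have mean below 4. It exists because the whole diagonal has mean below 1. By minimality, that mean is at least $4(q-1)/q\ge2$.

Let $B$ index these entries, and let $A'$ be the average of $A$ over all permutations of $B$. Convexity and invariance give $R(A')\le R(A)$. The diagonal of $A'$ is below 4 everywhere and at least 2 on $B$. Hence $D(A')\ge q/n>0$.

Let $P$ be the orthogonal projector that averages the coordinates in $B$ and fixes the others. The permutations of $B$ act trivially on the range of $P$, and by their standard irreducible representation on its kernel. Therefore $A'=PAP+\lambda(I-P)$ for some $\lambda\ge0$. The second summand is supported on $B$ and $PAP\succeq0$, so that summand has trace at most $4q$. As $PAP$ has rank at most $d$,

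$$\|A'\|^2\ge\|PAP\|^2\ge\frac{(\operatorname{tr}PAP)^2}{d}\ge\frac{(n-1)^2-8q(n-1)}d.$$

Subtract $n-1$, divide by $n^2$, and use $q/n\le D(A')$. □

**Lemma 9 (a harmonic geometry).** *Let $2\le d\le n-1$ and $d_0=2\lfloor d/2\rfloor$. Some $A\in\mathcal K_d$ has $\operatorname{diag}\Theta=0$, $\|\Theta\|^2=(n-1)^2\Delta_{d_0}$ and, for all $t,\ell$ and real $\lambda$,*

$$\ln\mathbb E_\pi e^{\lambda\xi_{t\ell}}\le\lambda^2\Gamma^2\min(\Delta_{d_0},\vartheta^2)\,e^{2|\lambda|\Gamma\vartheta}.\tag{9}$$

*Proof.* Choose a set $\Phi$ of $d_0/2$ frequencies from $\{1,\dots,\lfloor(n-1)/2\rfloor\}$. With $\mathsf w$ a primitive $n$th root of unity, put

$$A_{ij}=\frac{2(n-1)}{nd_0}\sum_{f\in\Phi}\operatorname{Re}\mathsf w^{f(i-j)}.$$

This is $(n-1)/d_0$ times a projector of rank $d_0$ that kills $\mathbf 1$, and its diagonal is constant. That proves the first two claims, and also $|\Theta_{ij}|\le1$.

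For $i\ne j$, the mean of $\operatorname{Re}\mathsf w^{f(i-j)}$ over all available frequencies is $O(1/n)$. The mean of $q$ values drawn without replacement from a list in $[-1,1]$ deviates by more than $z$ with probability at most $2e^{-qz^2/2}$ (Hoeffding, 1963). A union bound over $i-j$ yields a set $\Phi$ with all $|\Theta_{ij}|\le\vartheta$, for a suitable $c_1$.

Given $\pi(\ell)=i$, we have $\xi_\ell=\sum_{h\ne\ell}g_hX_h$, where $(X_h)$ is a uniform rearrangement of $(\Theta_{ij})_{j\ne i}$. Since $\Theta$ is circulant, each $X_h$ has mean zero and variance $v=\|\Theta\|^2/(n(n-1))\le\min(\Delta_{d_0},\vartheta^2)$. Thus $\ln\mathbb Ee^{zX_h}\le z^2ve^{|z|\vartheta}/2$.

Uniform rearrangements are negatively associated (Joag-Dev & Proschan, 1983). In particular, $\mathbb E\prod f_h(X_h)\le\prod\mathbb Ef_h(X_h)$ for non-negative $f_h$ that are all monotone in the same direction. Separating positive from negative $g_h$ by Cauchy–Schwarz gives $\mathbb Ee^{\lambda\xi_\ell}\le\prod_h(\mathbb Ee^{2\lambda g_hX_h})^{1/2}$, and (9) follows. □

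*Proof of Theorem 1.* Since $F\le D$ and $n\ge4$, (8) gives $D(A')\ge\Delta_d/16$. Lemma 7 applied to $A'$ with $\rho=4$ proves the ceiling and the equality case.

For the geometry of Lemma 9, equation (1), $\mathbb E_\pi\xi_t=0$ and Jensen give $R\le\max_{t,\ell}\ln\mathbb E_\pi e^{b\xi_{t\ell}}$. Now use (9) and $\Delta_{d_0}\le3\Delta_d$, which holds for $2\le d\le n-2$. For $d=n-1$, take $C$. □

### A.3 The cubic term has a sign, and the quadratic term gives the constant

Theorem 2 rests on the next estimate. We prove it for the capped rent because Theorem 3 needs that form. Put $J=n^{-2}\sum_{i,j}A_{ij}^3$. If $A$ is the Gram matrix of points $z_i$, then

$$J=\Big\|\frac1n\sum_iz_i^{\otimes3}\Big\|^2\ge0.$$

**Proposition 10 (the cubic bound).** *Let $A\in\mathcal K$ have $\max_iA_{ii}\le H$. For $0<\beta\le H$, $L\ge1$ and $\omega_1=\sqrt\theta+\sqrt{D+1/n}$,*

$$T(\beta,\eta)\ge\frac{\beta^2\sigma_2}2F+\frac{\beta^3\sigma_3}6J-O^*\Big(\Big[\frac1L+\frac{L^2\omega_1}\eta+\sqrt{\omega_1}\Big]D+\frac1n\Big).$$

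*Proof.* Fix a text with light mass $m>0$, and let $r$ be $p$ conditioned on the light labels. Write $\mathbb E=\mathbb E_\pi$ and

$$\delta=\beta\xi,\qquad\bar\delta=r\cdot\delta,\qquad U=\sum r_\ell\delta_\ell^2,\qquad\omega=\|r\|+\sqrt{D+1/n}.$$

All entries of $\Theta$ are $O^*(1)$, so $D\lesssim\omega\lesssim1$. Also $\sum r_\ell g_\ell^2\le\Gamma^2\|r\|\lesssim\omega$.

*Step 1: no row is large.* Positive semidefiniteness gives $(A^2)_{ii}\le\|A\|A_{ii}\le Hn\sqrt{D+1/n}$. Hence $F_i\le2(A^2)_{ii}/n+2/n\lesssim\omega$, and

$$\frac1n\sum_iF_i^2\lesssim\omega D.\tag{10}$$

*Step 2: moment bounds.* By (5), Lemma 5 and Lemma 6,

$$\mathbb E\delta_\ell^2\lesssim D,\qquad\mathbb E\delta_\ell^4\lesssim D,\qquad\mathbb E\bar\delta^2\lesssim\omega D.$$

We claim that $\mathbb EU^2\lesssim\omega D$. For $\ell\ne k$, condition on $\pi(\ell)=i$ and $\pi(k)=j$. By (6),

$$\delta_\ell^2\lesssim\Theta_{ii}^2+S_\ell^2+(g_k^2+n^{-2})\Theta_{ij}^2,$$

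and symmetrically for $\delta_k^2$. The mean subtracted in centring row $i$ has square at most $2F_i$. Lemma 5 therefore gives

$$\mathbb E[S_\ell^2\mid i,j]\lesssim F_i,\qquad \mathbb E[S_\ell^2S_k^2\mid i,j]\lesssim F_iF_j+\frac1n\sum_h\Theta_{ih}^2\Theta_{jh}^2.$$

Multiplying out,

$$\mathbb E[\delta_\ell^2\delta_k^2\mid i,j]\lesssim(\Theta_{ii}^2+F_i)(\Theta_{jj}^2+F_j)+\frac1n\sum_h\Theta_{ih}^2\Theta_{jh}^2+(g_\ell^2+g_k^2+n^{-2})\Theta_{ij}^2.$$

The average of the right side over $i\ne j$ is at most twice its average over all pairs. By (10), it is $O^*((\omega+g_\ell^2+g_k^2)D)$. Summing with weights $r_\ell r_k$ gives $O^*(\omega D)$. The terms with $\ell=k$ add $O^*(\|r\|^2D)$, which proves the claim.

*Step 3: a pointwise inequality.* Let $\chi(x)=\min(\psi(x),Lx^2)\ge0$. Since $Lx^2/2+x^4/L\ge|x|^3$, for either value of $I\in\{0,1\}$ we have

$$\chi(x)\ge I\,(x^2/2+x^3/6)-x^4/L.$$

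Apply Lemma 4(d) with $z=\sum r_\ell\chi(\delta_\ell-\bar\delta)\le LU$. Expand the powers of $\delta_\ell-\bar\delta$, using $|\bar\delta|\le\sum r_\ell|\delta_\ell|\le\sqrt U$. For any indicators $I_\ell$,

$$\min(\Lambda(r,\delta),\eta)\ge\sum r_\ell I_\ell\Big(\frac{\delta_\ell^2}2+\frac{\delta_\ell^3}6\Big)-|\bar\delta|\sqrt U-2U^{3/2}-\frac{16}L\sum r_\ell\delta_\ell^4-\frac{L^2U^2}\eta.$$

By Step 2 and Cauchy–Schwarz, the four subtracted terms have total mean $O^*([\sqrt\omega+1/L+L^2\omega/\eta]D)$.

*Step 4: the main term.* Condition on $\pi(\ell)=i$, and write $\delta_\ell=\mu+\beta S$ as in (5), so that $|\mu|\lesssim|\Theta_{ii}|$. Let $I_\ell$ indicate $|\mu|\le3$. We have

$$\mathbb E\Big[\frac{\delta_\ell^2}2+\frac{\delta_\ell^3}6\,\Big|\,i\Big]=\frac{\mu^2}2+\frac{\mu^3}6+\frac{\beta^2(1+\mu)}2\mathbb E[S^2\mid i]+\frac{\beta^3}6\mathbb E[S^3\mid i].$$

The first two terms have non-negative sum when $I_\ell=1$. Both conditional moments are $O^*(F_i)$, and $1-I_\ell\le|\mu|$. Replacing $I_\ell$ and $1+\mu$ by 1 in the remaining terms thus costs $O^*(\frac1n\sum_i|\Theta_{ii}|F_i)$. By (10) and Cauchy–Schwarz, this is $O^*(\sqrt\omega D)$.

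For $q=2,3$, the vectors in (5) satisfy

$$\sum_ha_h^q=\sum_hg_h^q+O^*(g_\ell^2+1/n),\qquad \sum_{j\ne i}x_j^q=\sum_jA_{ij}^q+O^*(1).$$

Use these in Lemma 5, together with $\|A\|^2/n^2=F+O(1/n)$ and $J\lesssim D+1/n$. This gives

$$\mathbb ES^2=F\sum_hg_h^2+O^*(g_\ell^2D+1/n),\qquad\mathbb ES^3=J\sum_hg_h^3+O^*(g_\ell^2D+1/n).$$

Summed with weights $r_\ell$, these errors are $O^*(\omega D+1/n)$.

*Step 5: averaging over texts.* Lemma 4(b) gives $\min(\Lambda(p,\delta),\eta)\ge m\min(\Lambda(r,\delta),\eta)$. Since $\|r\|^2\le\theta/m$, we have $m\omega\le\omega_1$ and $m\sqrt\omega\le\sqrt{\omega_1}$. Multiply the bounds of Steps 3 and 4 by $m$ and apply $\mathbb E_t$. Texts with $m=0$ contribute at least zero. □

**Corollary 11 (the sharp lower bound).** *Suppose $\sigma_3\ge0$ and $1/d+d/n+\theta\le\gamma^{32}\le H^{-c_2}$. Let $A\in\mathcal K$ have $\max_iA_{ii}\le H$ and satisfy (8) in place of $A'$. If $(1-\gamma/4)b\le\beta\le b$ and $H^{-7}\gamma^2\le\eta\le1$, then*

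$$(1-\gamma/2)\,T(\beta,\eta)-\gamma^4D\ \ge\ \frac{b^2\sigma_2/2-O^*(\gamma)}d.$$

*Proof.* Suppose first that $D\ge\gamma^{-3}/d$. Lemma 7 gives $T\ge H^{-c}\gamma^2D$ for an absolute $c$. For $c_2$ large, the left side is at least $H^{-c}/(4\gamma d)$. This exceeds $b^2\sigma_2/d$, because $b^2\sigma_2\le H^4$.

Suppose now that $D<\gamma^{-3}/d$. Then $D\le\gamma^{29}$ and $1/n\le\gamma^{32}/d$. So $\omega_1=O(\gamma^{14})$, and (8) gives $F\ge(1-O(\gamma))/d$. Take $L=\gamma^{-4}$ in Proposition 10. Its error is $O^*(\gamma^4D+1/n)=O^*(\gamma/d)$. Finally, $\sigma_3J\ge0$ and $\beta^2=b^2-O^*(\gamma)$. □

*Proof of Theorem 2.* For the lower bound, apply Corollary 11 to the matrix $A'$ of Lemma 8, with $\gamma=\zeta^{1/32}$, $\beta=b$ and $\eta=1$. For $c_2$ large, $O^*(\zeta^{1/32})\le\zeta^{1/40}$.

For the upper bound, take the geometry of Lemma 9. We have $\vartheta\lesssim d^{-1/2}$, so $4b\Gamma\vartheta\le1$ for $c_2$ large. By (9) with $\lambda=\pm1/(\Gamma\vartheta)$, $\mathbb E_\pi\exp(|\xi_\ell|/(\Gamma\vartheta))=O(1)$.

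Now $\psi(x)\le x^2/2+\varphi(x)$, where $\varphi(x)=|x|^3e^{|x|}$ is even and convex. Convexity gives $\mathbb E_p\varphi(f-p\cdot f)\le\mathbb E_p\varphi(2f)$. Lemma 4(c) then yields

$$R\le\frac{b^2}2\,\mathbb E_\pi\mathbb E_t\operatorname{Var}_{p_t}(\xi_t)+O\big((b\Gamma\vartheta)^3\big),$$

and the remainder is $O^*(d^{-3/2})$.

Since $\operatorname{diag}\Theta=0$, we have $\Theta\in\mathrm{par}$. The form $Q(\Theta)=\mathbb E_t\operatorname{Var}_{p_t}(\Theta g_t)$ is a sum of squares of linear functionals. So (7) gives

$$\mathbb E_\pi Q(\Theta_\pi)=\frac{2\|\Theta\|^2}{n(n-3)}\operatorname{tr}(Q|_{\rm par}).$$

This trace is at most the trace over all symmetric matrices with zero diagonal. In the orthonormal basis $(e_\ell e_k^\top+e_ke_\ell^\top)/\sqrt2$, $\ell<k$, we obtain

$$2\operatorname{tr}(Q|_{\rm par})\le\mathbb E_t\sum_{\ell\ne k}\big[p_\ell(1-p_\ell)g_k^2-p_\ell p_kg_\ell g_k\big].$$

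The first terms total at most $\sigma_2+\sigma_{\rm h}$. Cross terms with a light index total at most $2\Gamma^2\sqrt\theta$ in absolute value, since $\sum_{\ell\text{ light}}p_\ell|g_\ell|\le\Gamma\sqrt\theta$. Those with two heavy indices total at most $\sigma_{\rm h}$, by $2|g_\ell g_k|\le g_\ell^2+g_k^2$ and $p_k\le1-p_\ell$.

Finally, $\|\Theta\|^2/(n(n-3))\le(1+O(\zeta))/d$. Thus $dR\le b^2\sigma_2/2+b^2\sigma_{\rm h}+O^*(\sqrt\zeta)$. □

Section 4 verifies the hypothesis on $\kappa$ by the following bound.

**Lemma 12 (light labels supply stiffness).** *Inequality (2) holds for every task.*

*Proof.* Let $\Theta\in W$, fix a text with $m>0$, and let $r$ be as above. In (5),

$$\alpha_\ell^2\ge\tfrac14-|g_\ell|-O(\Gamma/n),\qquad\|a\|^2\ge\|g\|^2-\Gamma|g_\ell|-O(\Gamma^2/n),\qquad\|x\|^2\ge nF_i-2\Theta_{ii}^2.$$

Lemma 5 gives $\mathbb E_\pi\xi_\ell^2\ge[\|g\|^2/(4\Gamma^2)-O(\Gamma|g_\ell|+\Gamma^2/n)]D$. Sum with weights $r_\ell$ and subtract $\mathbb E_\pi(r\cdot\xi)^2$, which Lemma 6 bounds. This gives

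$$\mathbb E_\pi\operatorname{Var}_r\xi\ge\Big[\frac{\|g\|^2}{4\Gamma^2}-O\big(\Gamma^2(\|r\|+1/n)\big)\Big]D.$$

Multiply by $m$, use Lemma 4(b) and $m\|r\|\le\sqrt\theta$, and average over texts. □

### A.4 Refitting gains only the square of a small fluctuation

Theorem 3 reduces to the capped rent through the next proposition.

**Proposition 13 (from refit rent to capped rent).** *Let $b$ maximise $\mathrm{IG}_\beta(C)$, and let $\nu\ge1/H$. For $0<\gamma\le1$, put $s_0=\gamma/(4H)$ and $\eta=s_0^2\nu/8$. Then every $A\in\mathcal K$ satisfies*

$$R^*(A)\ge(1-\gamma/2)\,T(b-s_0,\eta)-O^*(\|\bar p\|^2D/\gamma^2).$$

*Moreover, $H^{-7}\gamma^2\le\eta\le1$ and $b-s_0\ge(1-\gamma/4)b$.*

*Proof.* The last claims follow from $1/H\le\nu\le\Gamma^2$, $b\ge1/H$ and $H\ge4$. Write $s=\beta-b$ and $p_t^\beta=\operatorname{softmax}(\beta g_t)$, and set

$$X=\mathbb E_t(p_t-e_{y_t})\cdot\xi_t,\qquad Y(\beta)=\mathbb E_t\operatorname{Cov}_{p_t^\beta}(g_t,\xi_t),\qquad Z=|X|+\max_{|s|\le s_0}|Y(b+s)|.$$

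Optimality of $b$ means $\mathbb E_t(p_t-e_{y_t})\cdot g_t=0$. Consequently,

$$G_\pi(\beta):=\mathrm{IG}_b(C)-\mathrm{IG}_\beta(A_\pi)-bX=\mathbb E_t\Lambda(p_t,sg_t+\beta\xi_t)+sX.$$

Since $\mathbb E_\pi X=0$, we have $R^*(A)=\mathbb E_\pi\inf_\beta G_\pi(\beta)$.

*Step 1: $Z$ is small.* For $|s|\le s_0$ we have, entrywise,

$$e^{-\gamma/2}p_t\le p_t^\beta\le e^{\gamma/2}p_t.\tag{11}$$

Lemma 6 applies to $X$ with $w=\bar p+\mathbf 1/n$, whose norm is at most $2\|\bar p\|$. With $\tilde g_\ell=g_\ell-p^\beta\cdot g$, the coefficient vectors of $Y(\beta)$ and $Y'(\beta)$ have entries $p_\ell^\beta\tilde g_\ell$ and $p_\ell^\beta(\tilde g_\ell^2-\operatorname{Var}_{p^\beta}g)$. By (11), Lemma 6 applies to both with $w=8\Gamma^2\bar p$. From $\max|Y|\le|Y(b)|+\int_{b-s_0}^{b+s_0}|Y'|$ and Minkowski's inequality,

$$\mathbb E_\pi Z^2\lesssim\|\bar p\|^2D.\tag{12}$$

*Step 2: nearby temperatures.* Let $|s|\le s_0$. For each text,

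$$\Lambda(p,sg+\beta\xi)=\Lambda(p,sg)+\Lambda(p^\beta,\beta\xi)+\beta(p^\beta-p)\cdot\xi.$$

The first term and its derivative vanish at $s=0$, and its second derivative is $\operatorname{Var}_{p^\beta}g$. By (11) and Lemma 4(b), its mean over texts is at least $\nu s^2/4$. By (11) and Lemma 4(a,b), the second term is at least $(1-\gamma/2)\Lambda(p,(b-s_0)\xi)$. The third has mean $\beta\int_b^\beta Y$. Completing the square in $s$ gives

$$G_\pi(\beta)\ge(1-\gamma/2)\,\mathbb E_t\Lambda(p_t,(b-s_0)\xi_t)-O^*(Z^2).$$

*Step 3: distant temperatures.* Let $|s|>s_0$ and $\lambda=\operatorname{sign}(s)\,s_0/2$. The vector $q_\ell=p_\ell(1+\lambda(g_\ell-p\cdot g))$ is a probability vector, and $\mathrm{KL}(q\|p)\le\chi^2(q\|p)=\lambda^2\operatorname{Var}_pg$. Gibbs' inequality $\Lambda(p,f)\ge(q-p)\cdot f-\mathrm{KL}(q\|p)$ gives

$$G_\pi(\beta)\ge\lambda(s\nu+\beta Y(b))-\lambda^2\nu+sX\ge|s|\,(s_0\nu/4-2HZ).$$

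The last step uses $s_0\beta\le(b+s_0)|s|\le2H|s|$. If $Z\le s_0\nu/(16H)$, then $G_\pi(\beta)\ge\eta$.

*Step 4: exceptional relabellings.* Suppose $Z>s_0\nu/(16H)$, so that $1\lesssim Z/\gamma$. We always have $\mathrm{IG}_b(C)\ge0$ and $\mathrm{IG}_\beta(A_\pi)\le\ln n$. Hence, for all $\beta$,

$$G_\pi(\beta)\ge-\ln n-HZ\ge\eta-O^*(Z^2/\gamma^2).$$

Steps 2 to 4 show that for every $\pi$,

$$\inf_\beta G_\pi(\beta)\ge(1-\gamma/2)\,\mathbb E_t\min\big(\Lambda(p_t,(b-s_0)\xi_t),\eta\big)-O^*(Z^2/\gamma^2).$$

Average over $\pi$ and use (12). □

*Proof of Theorem 3.* For (a), take $\gamma=1$. Proposition 13 and Lemma 7 give $R^*\ge(H^{-c}-H^c\|\bar p\|^2)D$ for an absolute $c$. For $c_2$ large, this is at least $H^{-c_2}D$. By (4), $D\ge\Delta_d/2$.

For (b), take $\gamma=\zeta^{1/32}$. The error in Proposition 13 is then $O^*(\gamma^{30}D)\le\gamma^4D$. By (4), $A$ satisfies (8), so Corollary 11 gives the lower bound. For the upper bound, $R^*\le R$ because $\beta=b$ is available to every relabelling. The geometry used in Theorem 2 has all $A_{ii}<1$, so it is eligible. □

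## B RELATED WORK: THREE LINES THAT MEET BELOW THE SIMPLEX DIMENSION

**The framework is inherited.** The measure, the rent, the Jensen argument and the use of the two blocks of $W$ are due to Anonymous (2026). That paper also records a form of (4), which it uses to show that low-rank geometries lie outside the domain of its expansion. Here the same inequality yields a lower bound on the exact rent.

**Neural collapse in low dimension lets the features move.** Lu & Steinerberger (2022) minimise cross-entropy over unit vectors. They obtain the simplex when it fits, the uniform distribution as $n\to\infty$ at fixed $d$, and a link to the frame potential at high temperature. Jiang et al. (2024) study the zero-temperature limit, and Alcala et al. (2026) characterise its optimisers for $d+2\le n\le2d$. When each feature equals its class vector, their loss is ours with $g_t=e_{y_t}$ and equal radii. Our scores are given by the task, and may be mixed, signed or wrong.

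**The $1/d$ law was anticipated, and our tools have precedents.** Liu et al. (2025) observe inverse-width scaling and explain it by a second-order approximation in the overlaps. They do not prove a lower bound over all configurations. Zhang & Scott (2025) bound the excess classification risk of a label embedding from above through its coherence.

Inequality (4) goes back to Welch (1974). Bounding an energy by a polynomial with positive definite terms is the linear programming method (Yudin, 1993; Cohn & Kumar, 2007). Bounds of the shape in Lemma 7 appear in the self-concordant analysis of logistic loss (Bach, 2010). Choosing frequencies at random is a standard construction (see Alon & Roichman, 1994). What we add is the averaging of large radii, the passage from a permutation-averaged log-sum-exp to second and third Gram moments, and the control of a temperature that depends on the relabelling.
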